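# Asymptotically Optimal Non-Monetary Incentives in Data Analytics Projects with Privately Known Monomial Privacy Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate computed from personal data benefits everyone, while its privacy costs fall on the contributors. Chessa, Grossklags and Loiseau showed that an analyst who cannot pay can improve such an estimate by imposing a minimum precision level. For $n$ identical agents with privacy costs of degree $k$, the gain is a constant factor, and the variance remains of order $n^{-(k-1)/(k+1)}$. We ask how small the variance can be under any mechanism that neither pays nor excludes.

We assume that precision $\lambda$ costs agent $i$ an amount $\theta_i\lambda^k$, where $k\ge1$ and the $\theta_i$ are private, i.i.d. and bounded away from zero. The estimation cost is the variance, capped by an existing public estimate. Precisions are verifiable and the analyst can commit. We determine the optimal expected variance up to a factor $1+o(1)$ for heavy-tailed costs, and for lighter unbounded costs with regularly varying quantiles. If $\Pr[\theta_i>s]\sim As^{-\alpha}$, there is a phase transition at $\alpha^*=\frac43+\frac1{3k}$. The optimal order is $n^{-\frac{2k-1}{2k+2}}(\log n)^{-\frac1{2k+2}}$ for $\alpha\le\alpha^*$, and $n^{-\frac{k\alpha-1}{k\alpha+1}}$ for $\alpha>\alpha^*$.

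For $k>1$, a game with two precision levels and a quorum attains the optimal order in every equilibrium. If, in addition, a positive fraction of agents never consent, then $n^{-(k-1)/(k+1)}$ is the best order attainable in dominant strategies.

## I. Introduction

### A. Background

Many analyses of personal data need the consent of the people concerned, yet their results are available to everybody once published. Accuracy is then a public good, and privacy is the price of contributing to it. Ioannidis and Loiseau [2] modeled this situation as a game in which each individual picks the precision $\lambda$ of the data she releases.

Chessa, Grossklags and Loiseau [1] asked what an analyst can do in this game without money. They proposed a minimum precision level, which an agent must meet unless she refuses altogether. Consider $n$ identical agents with privacy cost $c\lambda^k$, $k\ge2$, and an estimation cost equal to the variance. The best level divides the variance by a factor tending to $k^{1/(k+1)}$. The variance remains of order $n^{-(k-1)/(k+1)}$, far from the order $1/n$ of unperturbed data. A two-stage variant gave no further gain, and other decision structures were left for future work.

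### B. Problem Statement and Approach

We address the general question behind [1]: how much accuracy can be obtained from the agents' interest in the estimate alone? The analyst may use menus, lotteries, several rounds, or conditional consent. She may not pay anybody, force anybody to contribute, or exclude anybody from the result.

If privacy costs are bounded, the answer is easy. The analyst asks everyone for a small constant precision and cancels the project if anyone refuses. Universal consent is an equilibrium, with variance of order $1/n$. A single unwilling person, however, defeats this scheme. The real problem arises when costs are private and a few people have very large ones. We therefore give each agent a private cost coefficient, drawn from a distribution with unbounded support.

### C. Contributions

We work with monomial privacy costs of degree $k$, i.i.d. coefficients, and a capped linear estimation cost (Section III). Put
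$$
\beta=\frac{2k-1}{2k+2},\qquad R_n=n^{-\beta}(\log n)^{-\frac1{2k+2}},\qquad \alpha^*=\frac{4k+1}{3k}.
$$

First, we find the optimal expected variance over all mechanisms, including its leading constant, under two tail conditions (Theorems 1 and 3). Together they cover every power-law tail $As^{-\alpha}$, lognormal and exponential tails, and populations in which some agents never consent. The exponent does not depend on $\alpha$ up to $\alpha^*$. Beyond $\alpha^*$ it increases, and giving every agent a veto is asymptotically optimal.

Second, for $k>1$, we show that two precision levels and a quorum attain the optimal order in *every* equilibrium (Theorems 2 and 4). To guarantee order $R_n$, the analyst needs only a bound on one quantile of the costs. For quadratic costs, this improves the order $n^{-1/3}$ of [1] to $n^{-1/2}(\log n)^{-1/6}$.

Third, for $k>1$, we find the optimal order in dominant strategies for the distributions in Table I (Theorems 4 and 5).

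**Table I.** Order of the optimal expected variance, for $k>1$.

| Cost distribution | All mechanisms | Dominant strategies |
|---|---|---|
| Some agents never consent, or $\alpha\le1$ | $R_n$ | $n^{-\frac{k-1}{k+1}}$ |
| $1<\alpha\le\alpha^*$ | $R_n$ | $n^{-\frac{k\alpha-1}{k\alpha+1}}$ |
| $\alpha>\alpha^*$ | $n^{-\frac{k\alpha-1}{k\alpha+1}}$ | $n^{-\frac{k\alpha-1}{k\alpha+1}}$ |
| Exponential tail | $(\log n)^{1/k}/n$ | $(\log n)^{1/k}/n$ |

### D. Roadmap

Section II discusses earlier work and Section III defines the model. Sections IV and V treat heavy and light tails. Section VI considers dominant strategies, and Section VII concludes. The Appendix contains the proofs.

## II. Related Work

The closest work is [1] and the literature on regression from strategic sources. Gast et al. [3] bound the gain from replacing generalized least squares by other linear unbiased estimators. Roussillon et al. [4] show that the equilibrium error decays more slowly than $1/n$, and does not vanish for linear costs. These papers study particular games, whereas our lower bounds apply to every protocol.

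Other work on data acquisition uses instruments that our analyst lacks. Payments are used in [5], [6]. In [7], [8], each agent receives an output whose quality depends on her contribution. Bassily et al. [9] show that a centrally fixed privacy level is optimal up to constants when costs are bounded and commonly known, and only participants benefit.

Several of our ideas come from the theory of public goods. With independent private types, the typical influence of an agent is at most of order $n^{-1/2}$ [10], [11]. This limits the money that can be raised to order $\sqrt n$ [12], [13]. The mechanisms of Xi and Xie [13] place a provision threshold between $\sqrt n$ and $\sqrt{n\log n}$ below the mean. Quorums are studied in [14], [15]. Tabarrok [16] removes their bad equilibria with a monetary bonus, and our lower precision level plays the same role without money. Battaglini and Palfrey [17] study optimal mechanisms without transfers for a binary project whose required participation is given. In our problem, both the quantity of the good and the size of each contribution are chosen by the mechanism.

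The use of rare, severe punishments goes back to Mirrlees [18]. We also use Myerson's envelope argument [19] and the entropy proof of the level-one inequality by Impagliazzo, Moore and Russell [20]. To our knowledge, the optimal rates, their constants and the transition at $\alpha^*$ are new.

## III. The Model

### A. The Data and the Analyst's Estimation

Each agent $i\in\{1,\dots,n\}$ holds an independent observation with unknown mean $y_M$ and variance $\sigma^2$. She can release it with added zero-mean noise. Its *precision* $\lambda_i\in[0,1/\sigma^2]$ is the inverse of the total variance, and $\lambda_i=0$ means that nothing is released. As in [1], the analyst observes precisions, and decisions do not depend on the values of the data.

We assume that an independent unbiased estimate of $y_M$ is already public, and take its variance as the unit. This bounds the loss from collecting nothing. Let $\Lambda=\sum_i\lambda_i$. The analyst publishes one estimate, whose variance $V$ satisfies
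$$
\frac1{1+\Lambda}\le V\le1. \tag{1}
$$
Generalized least squares attains the lower end. The other values are obtained by adding noise to the new data.

### B. The Agents' Costs

Fix $k\ge1$. Agent $i$ minimizes the expectation of
$$
J_i=\theta_i\lambda_i^k+V .
$$
Her *type* $\theta_i$ is private. Types are i.i.d. with a commonly known law $G$ on $\Theta=[\theta_0,\infty]$, where $\theta_0>0$ and $G(\{\infty\})<1$. With the convention $\infty\cdot0=0$, type $\infty$ values the estimate but never consents.

Define the upper quantile function and the critical index by
$$
Q(p)=\inf\{s\in\Theta:\Pr[\theta>s]\le p\},\qquad \rho^*=\frac1{\alpha^*}=\frac{3k}{4k+1}.
$$
We consider two alternative assumptions.

**Assumption H (heavy tail).** For some $a>0$, $Q(p)\ge ap^{-\rho^*}$ for all $p\in(0,1]$.

**Assumption L (light tail).** $Q(p)$ is finite for $p>0$ and tends to infinity as $p\to0$. For some $\rho\in[0,\rho^*)$, $Q(\xi p)/Q(p)\to\xi^{-\rho}$ as $p\to0$, for every $\xi>0$.

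An atom at $\infty$ implies H. A tail $\Pr[\theta>s]\sim As^{-\alpha}$ satisfies H if $\alpha\le\alpha^*$, and L otherwise. Lognormal and exponential tails satisfy L with $\rho=0$.

### C. The Mechanisms

A *mechanism* gives each agent a set of strategies and maps strategy profiles, measurably, to lotteries over outcomes $(\lambda_1,\dots,\lambda_n,V)$ satisfying (1). Each agent must have a *refusal* strategy that guarantees $\lambda_i=0$. The analyst commits to the mechanism, and consent, once given, is binding. A strategy can be a complete plan in a protocol with many rounds, so sequential protocols are included.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed, in which every type in $\Theta$ best responds. We study
$$
v_n^*=\inf\ \mathbb E[V],
$$
where the infimum is over all mechanisms and all their equilibria. Limits are taken as $n\to\infty$, with $k$, $\sigma$ and $G$ fixed.

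### D. The Quorum Game $\Gamma(\eta_0,\eta,m)$

The analyst announces two precision levels $\eta_0\le\eta$ and a quorum $m$. The agents simultaneously pledge or refuse. If at least $m$ pledge, every pledger contributes exactly $\eta$. Otherwise every pledger contributes exactly $\eta_0$. The analyst always publishes the generalized least squares estimate.

This resembles the two-stage game of [1]. The essential difference is that the required precision depends on the number of pledges.

## IV. The Heavy-Tailed Case

### A. The Optimal Estimation in the Heavy-Tailed Case

The leading constant comes from a screening problem with one agent. Let $t:\Theta\to\mathbb R$ be bounded and non-decreasing, and regard $t(\theta)$ as a penalty that type $\theta$ accepts in order to contribute less. Set
$$
s_t(u)=\inf\{\theta:t(\theta)\ge u\},\qquad x_t(\theta)=\int_{t(\theta)}^\infty\frac{du}{s_t(u)},
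$$
with $\inf\emptyset=\infty$ and $1/\infty=0$. The quantity $x_t(\theta)$ is the value of $\lambda^k$ that these penalties support. Let $K$ be the least constant such that
$$
\mathbb E\big[x_t(\theta)^{1/k}\big]\le K\,\operatorname{sd}\big(t(\theta)\big)^{1/k}\quad\text{for all such }t, \tag{2}
$$
where $\operatorname{sd}$ is the standard deviation under $G$.

**Theorem 1.** *Under Assumption H, $0<K<\infty$ and*
$$
v_n^*\sim C^*R_n,\qquad C^*=(k+1)\,(kK)^{-\frac k{k+1}}\,(2\beta)^{-\frac1{2k+2}} .
$$

The intuition is as follows. The only available penalty is an increase of the common variance. If the expected variance is $v$, an entropy inequality limits the typical penalty to order $v\sqrt{\log(1/v)/n}$. This penalty must cover a privacy cost of order $(nv)^{-k}$. Equating the two gives $R_n$.

The mechanism that approaches $C^*$ offers a finite menu of precisions. It cancels the project with a small probability, which grows when agents select low precisions. Cancellations account for a fraction of about $1/(k+1)$ of the expected variance.

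### B. The Quorum Game in the Heavy-Tailed Case

That mechanism depends on all of $G$ and may have other, worse equilibria. Both drawbacks can be removed at the cost of a constant factor.

**Theorem 2.** *Let $k>1$, $b\in(0,\infty)$ and $g\in(0,1]$. Suppose that the types are independent, not necessarily identically distributed, and that $\sum_i\Pr[\theta_i\le b]\ge gn$. Set*
$$
m=\lceil gn/2\rceil,\qquad \eta_0=(8bn^2)^{-\frac1{k+1}},\qquad \eta=\frac1{nR_n}.
$$
*For $n\ge n_0(k,b,g,\sigma)$, the game $\Gamma(\eta_0,\eta,m)$ has an equilibrium, and every equilibrium satisfies*
$$
\mathbb E[V]\le\frac{3+16b\sqrt{2k+3}}{g}\,R_n .
$$

Under Assumption H, the worst equilibrium of this game is thus within a constant factor of the best equilibrium of any mechanism. The upper bound needs no tail assumption. It also covers deterministic heterogeneous costs, which is the information structure of [1].

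The lower level $\eta_0$ has the order of the optimal level in [1]. The analyst's only threat is therefore to return to contributions of that size. She never discards data that she has collected.

### C. The Special Case with Two Types

Suppose that $\theta=c$ with probability $1-\varepsilon$ and $\theta=\infty$ with probability $\varepsilon\in(0,1)$. Then $x_t(c)\le(t(\infty)-t(c))/c$, with equality for $t=\mathbf 1\{\theta>c\}$. Hence $K=(1-\varepsilon)\big(c\sqrt{\varepsilon(1-\varepsilon)}\big)^{-1/k}$. For $k=2$, Theorem 1 gives
$$
v_n^*\sim\frac{3\,(c/4)^{1/3}\,\varepsilon^{1/6}}{\sqrt{(1-\varepsilon)n}\ (\log n)^{1/6}} .
$$
Any fixed fraction of unidentified refusers, however small, moves the optimal exponent from $1$ to $1/2$.

## V. The Light-Tailed Case

### A. The Optimal Estimation in the Light-Tailed Case

Suppose that the analyst requires unanimity, at a precision that each agent rejects with probability at most $p$. This precision is about $Q(p)^{-1/k}$, and the project fails with probability at most $np$. The best choice of $p$ leads to
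$$
U_n=\inf_{0<p\le1}\Big\{\frac{Q(p)^{1/k}}n+np\Big\}.
$$

**Theorem 3.** *Under Assumption L, $v_n^*\sim U_n$.*

With a light tail, menus, lotteries and further rounds cannot improve even the leading constant of the unanimity rule.

### B. The Quorum Game in the Light-Tailed Case

**Theorem 4.** *Suppose that $Q(p)\to\infty$ as $p\to0$ and that $U_n\to0$; both hold under Assumption L. There are levels $\eta=\eta(n)$ with the following properties.*

*(i) The game $\Gamma(0,\eta,n)$ has an equilibrium in weakly dominant strategies with $\mathbb E[V]\le(1+o(1))U_n$.*

*(ii) If $k>1$, then for suitable $\eta_0=\eta_0(n)>0$, the game $\Gamma(\eta_0,\eta,n)$ has an equilibrium, and every equilibrium satisfies $\mathbb E[V]\le(1+o(1))U_n$.*

### C. The Special Case with Power-Law Tails

**Corollary 1.** *Suppose that $\Pr[\theta>s]\sim As^{-\alpha}$, with $A,\alpha>0$. Then*
$$
v_n^*\sim\begin{cases}C^*R_n&\text{if }\alpha\le\alpha^*,\\[4pt]
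(k\alpha+1)\Big(\dfrac{A}{(k\alpha)^{k\alpha}}\Big)^{\frac1{k\alpha+1}}n^{-\frac{k\alpha-1}{k\alpha+1}}&\text{if }\alpha>\alpha^*.\end{cases}
$$
*If instead $\Pr[\theta>s]\sim Ae^{-s}$, then $v_n^*\sim(2\log n)^{1/k}/n$.*

For quadratic costs, $\alpha^*=3/2$. Up to this value, the optimal order is obtained by letting a constant fraction of the population refuse. Above it, the analyst should seek the consent of everyone.

## VI. Extension of the Model: Dominant Strategies

In Theorem 2, an agent's decision depends on her beliefs about the others. Let $d_n^*$ be defined like $v_n^*$, but over equilibria in which every type in $\Theta$ plays a weakly dominant strategy.

**Theorem 5.** *Let $k>1$.*

*(i) If $Q(p)\ge a/p$ for some $a>0$ and all $p\in(0,1]$, then $d_n^*$ is of order $n^{-(k-1)/(k+1)}$.*

*(ii) If $\Pr[\theta>s]\sim As^{-\alpha}$ with $A>0$ and $\alpha>1$, then $d_n^*$ is of order $n^{-(k\alpha-1)/(k\alpha+1)}$.*

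Part (i) covers an atom at $\infty$ and power-law tails with $\alpha\le1$. For such populations, the order found in [1] can be improved only by relying on the agents' beliefs.

## VII. Concluding Remarks

In the model studied here, non-monetary incentives improve the convergence rate of the estimate, and the best rate is determined by the upper tail of the privacy costs. For $k>1$, a single consent decision with a quorum reaches that rate under either tail assumption.

The results are asymptotic. They use monomial privacy costs, a capped linear estimation cost, independent types, verifiable precisions and commitment. For unbounded tails satisfying neither assumption, we do not determine $v_n^*$. Correlated types and the regression setting of [2] also remain open.

## References

[1] M. Chessa, J. Grossklags, P. Loiseau, "A game-theoretic study on non-monetary incentives in data analytics projects with privacy implications," arXiv:1505.02414, 2015.

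[2] S. Ioannidis, P. Loiseau, "Linear regression as a non-cooperative game," *WINE*, 2013.

[3] N. Gast, S. Ioannidis, P. Loiseau, B. Roussillon, "Linear regression from strategic data sources," *ACM Trans. Econ. Comput.*, 2020.

[4] B. Roussillon, N. Gast, P. Loiseau, P. Mertikopoulos, "Asymptotic degradation of linear regression estimates with strategic data sources," arXiv:2106.14636, 2021.

[5] Y. Cai, C. Daskalakis, C. Papadimitriou, "Optimum statistical estimation with strategic data sources," arXiv:1408.2539, 2014.

[6] A. Fallah, A. Makhdoumi, A. Malekian, A. Ozdaglar, "Optimal and differentially private data acquisition: Central and local mechanisms," arXiv:2201.03968, 2022.

[7] S. P. Karimireddy, W. Guo, M. I. Jordan, "Mechanisms that incentivize data sharing in federated learning," preprint, 2022.

[8] Y. Chen, X. Zhu, K. Kandasamy, "Mechanism design for collaborative normal mean estimation," arXiv:2306.06351, 2023.

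[9] R. Bassily, K. Donahue, D. Sen, A. Zhao, J. Ziani, "Data sharing with endogenous choices over differential privacy levels," arXiv:2602.09357, 2026.

[10] G. Mailath, A. Postlewaite, "Asymmetric information bargaining problems with many agents," *Rev. Econ. Stud.*, 1990.

[11] N. Al-Najjar, R. Smorodinsky, "Pivotal players and the characterization of influence," *J. Econ. Theory*, 2000.

[12] M. Hellwig, "Public-good provision with many participants," *Rev. Econ. Stud.*, 2003.

[13] J. Xi, H. Xie, "Strength in numbers: Robust mechanisms for public goods with many agents," arXiv:2101.02423, 2021.

[14] T. Palfrey, H. Rosenthal, "Participation and the provision of discrete public goods: A strategic analysis," *J. Public Econ.*, 1984.

[15] M. Bagnoli, B. Lipman, "Provision of public goods: Fully implementing the core through private contributions," *Rev. Econ. Stud.*, 1989.

[16] A. Tabarrok, "The private provision of public goods via dominant assurance contracts," *Public Choice*, 1998.

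[17] M. Battaglini, T. Palfrey, "Organizing for collective action: Olson revisited," *J. Polit. Econ.*, 2024.

[18] J. Mirrlees, "The theory of moral hazard and unobservable behaviour: Part I," *Rev. Econ. Stud.*, 1999.

[19] R. Myerson, "Optimal auction design," *Math. Oper. Res.*, 1981.

[20] R. Impagliazzo, C. Moore, A. Russell, "An entropic proof of Chang's inequality," *SIAM J. Discrete Math.*, 2014.

[21] G. Hardy, J. Littlewood, G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.

## Appendix

### A. Preliminary Results

We use the relations
$$
\tfrac12<\rho^*<1,\qquad \beta(1-\rho^*)=\rho^*-\tfrac12,\qquad \beta=\frac{k-\rho^*}{k+\rho^*}. \tag{3}
$$
For non-decreasing $t$, every type above $s_t(u)$ has $t\ge u$. Therefore
$$
s_t(u)\ge Q\big(\Pr[t(\theta)\ge u]\big). \tag{4}
$$

If an expected variance $v$ is attained in equilibrium, so is every value in $[v,1]$. Indeed, the analyst can collect nothing with a fixed independent probability, which preserves best responses.

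Fix a mechanism and an equilibrium, and write
$$
v=\mathbb E[V],\qquad L=\log(1/v),\qquad \omega=v\sqrt{L/n},
$$
$$
x(\theta)=\frac1n\sum_i\mathbb E[\lambda_i^k\mid\theta_i=\theta],\qquad T(\theta)=\frac1n\sum_i\mathbb E[V\mid\theta_i=\theta],\qquad \mu(u)=\Pr[T(\theta)\ge u].
$$
Given $Z>1$, split $V$ into $V_1=\min\{V,Zv\}$ and $V_2=V-V_1$. Define $z\in[0,1]$ by $\mathbb E[V_2]=zv$.

**Lemma 1.** *The function $x$ is non-increasing, $T$ is non-decreasing, and $x\le x_T$. Moreover,*
$$
(1-1/Z)^2\le v+(1-z)\,nv\,\mathbb E[x^{1/k}]. \tag{5}
$$

*Proof.* Types are independent, so a type that imitates another obtains the same expected values of $\lambda_i^k$ and $V$. Averaging the incentive constraints over agents gives, for finite $\theta<\theta'$,
$$
\theta\,(x(\theta)-x(\theta'))\le T(\theta')-T(\theta)\le\theta'(x(\theta)-x(\theta')).
$$
Refusal is available, so $x(\infty)=0$. Since no type gains by imitating $\infty$, we have $\theta x(\theta)+T(\theta)\le T(\infty)\le1$. These inequalities give both monotonicity claims, and $x(\theta)\to0$ as $\theta\to\infty$.

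Fix a finite $\theta$ and $q>1$, and put $b_j=q^j\theta$. Since $s_T(u)\le b_{j+1}$ for $u\le T(b_{j+1})$,
$$
x(b_j)-x(b_{j+1})\le\frac{T(b_{j+1})-T(b_j)}{b_j}\le q\int_{T(b_j)}^{T(b_{j+1})}\frac{du}{s_T(u)} .
$$
Summing over $j\ge0$ and letting $q\downarrow1$ gives $x\le x_T$.

By Markov's inequality and (1), $V_1(1+\Lambda)\ge1$ with probability at least $1-1/Z$. Cauchy–Schwarz gives $(1-1/Z)^2\le\mathbb E[V_1](1+\mathbb E[\Lambda])$. Jensen's inequality gives $\mathbb E[\Lambda]\le n\mathbb E[x^{1/k}]$, and (5) follows. ∎

**Lemma 2.** *Suppose that $L\ge6$. Then $\mathbb E(T-v)_+=\mathbb E(v-T)_+\le\omega$, and*
$$
\mu(u)\le\begin{cases}3\omega^2/(u-v)^2&\text{if } v<u\le2v,\\ 6Lv/(nu)&\text{if }2v\le u\le\sqrt v,\\ 3v/(nu)&\text{if }u\ge\sqrt v.\end{cases} \tag{6}
$$
*For $r\in(\frac12,1)$, $D\ge1$ and $v+D\omega\le\delta\le1$, there is a constant $C_r$, depending only on $r$, such that*
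$$
\int_{v+D\omega}^{\delta}\mu(u)^r\,du\le C_r\Big[D^{1-2r}\omega+\big(\delta^{1-r}+L^rv^{(1-r)/2}\big)(v/n)^r\Big]. \tag{7}
$$

*Proof.* Let $\tilde P$ be the law on type profiles with density $\mathbb E[V\mid\theta_1,\dots,\theta_n]/v$ relative to $G^n$. This density is at most $1/v$, so the relative entropy of $\tilde P$ is at most $L$.

Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals. It is also convex, and the average marginal of $\tilde P$ has density $T/v$. With $\phi(y)=y\log y-y+1\ge0$, we obtain
$$
\mathbb E[\phi(T/v)]\le L/n .
$$
Pinsker's inequality and $\mathbb E[T]=v$ give the first claim.

For $u>v$, Markov's inequality gives $\mu(u)\le L/(n\phi(u/v))$. We have $\phi(y)\ge(y-1)^2/3$ on $[1,2]$ and $\phi(y)\ge y/6$ for $y\ge2$. For $y\ge v^{-1/2}$, we have $\phi(y)\ge y(L/2-1)\ge yL/3$. This proves (6). Integrating over the three ranges gives (7). ∎

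### B. Proof of Theorem 1

**Step 1: The constant $K$.** Adding a constant to $t$ leaves $x_t$ unchanged, and $x_{ct}=cx_t$ for $c>0$. Suppose that $\mathbb E[t]=0$ and $\operatorname{sd}(t)\le1$. By (4), Assumption H and Chebyshev's inequality,
$$
x_t(\theta)\le\frac{|t(\theta)|}{\theta_0}+\frac1a\int_0^\infty\min\{1,u^{-2\rho^*}\}\,du .
$$
The integral is finite, so $\mathbb E[x_t]$ is bounded uniformly in $t$. Scaling and Jensen's inequality give $K<\infty$. Taking $t=\mathbf 1\{\theta>b\}$, with $b$ finite and $\Pr[\theta\le b]>0$, gives $K>0$.

**Step 2: Truncating the penalties.** For the lower bound, suppose that $v_n^*<cR_n$ for infinitely many $n$. Along this subsequence, take equilibria with $v=cR_n$. Then $L\sim\beta\log n$. We must show that $c\ge C^*$.

Fix $Z>1$ and put $t=\min\{T,v+Z\omega\}$. For $u\le v+Z\omega$ we have $s_t(u)=s_T(u)$. Lemma 1, (4) and Assumption H give
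$$
x(\theta)\le x_t(\theta)+\frac1a\int_{v+Z\omega}^1\mu(u)^{\rho^*}du .
$$
By (3), the ratio $(v/n)^{\rho^*}/\omega$ is of order $(\log n)^{\frac{1-\rho^*}{2k+2}-\frac12}$, which tends to zero. Thus (7) yields
$$
x\le x_t+\big(CZ^{1-2\rho^*}+o(1)\big)\,\omega, \tag{8}
$$
where $C$ does not depend on $Z$.

**Step 3: The spread of the penalties.** Let $\Delta=\operatorname{sd}(t)$. We claim that, for large $n$,
$$
\Delta\le\sqrt2\,z\omega+(Z+1)v/\sqrt n=\big(\sqrt2\,z+o(1)\big)\omega. \tag{9}
$$
We may assume that $\Delta>v/\sqrt n$. Put $\psi=t-\mathbb E[t]$ and $\Psi=\sum_i\psi(\theta_i)$. Wherever $T>t$, the function $t$ is at its maximum, so $\psi\ge0$. Hence
$$
\mathbb E[V\Psi]=n\,\mathbb E[T\psi]\ge n\Delta^2 .
$$
Cauchy–Schwarz gives $\mathbb E[V_1\Psi]\le Zv\sqrt n\,\Delta$.

To bound $\mathbb E[V_2\Psi]$, set $\gamma=\sqrt{2L/n}/\Delta$. Lemma 2 gives $\mathbb E[t]\ge v-\omega$, so $\psi\le(Z+1)\omega$. Consequently $\gamma\psi\le\varepsilon_n:=\sqrt2(Z+1)L/\sqrt n$. Using $e^y\le1+y+e^{\varepsilon_n}y^2/2$ for $y\le\varepsilon_n$, and $L\varepsilon_n\to0$, we get
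$$
\mathbb E[e^{\gamma\Psi}]\le\exp(e^{\varepsilon_n}L)\le2/v .
$$
Since $y\le2L+e^{y-2L}$ for all $y$, and $0\le V_2\le1$,
$$
\gamma\,\mathbb E[V_2\Psi]\le2Lzv+2v .
$$
Altogether,
$$
n\Delta^2\le Zv\sqrt n\,\Delta+\Delta\sqrt{n/(2L)}\,(2Lzv+2v).
$$
Dividing by $n\Delta$ proves (9).

**Step 4: The lower bound.** Insert (8), (2) and (9) into (5). By subadditivity of $y\mapsto y^{1/k}$,
$$
(1-1/Z)^2\le v+(1-z)\,nv\,\omega^{1/k}\Big[K(\sqrt2\,z)^{1/k}+(CZ^{1-2\rho^*})^{1/k}+o(1)\Big].
$$
Now $(nv)^k\omega\to c^{k+1}\sqrt\beta$, and $(1-z)^kz\le k^k/(k+1)^{k+1}$. Letting $n\to\infty$ and then $Z\to\infty$ gives
$$
1\le c^{k+1}\sqrt{2\beta}\,\frac{(kK)^k}{(k+1)^{k+1}},
$$
which is $c\ge C^*$.

**Step 5: Reduction to a finite menu.** For the upper bound, fix $\delta\in(0,\frac14)$ and choose $t$ nearly attaining equality in (2), with $\mathbb E[x_t^{1/k}]>0$. Round $t$ down to a multiple of a small $\varepsilon>0$, obtaining $t'$. Then $s_{t'}(u)\le s_t(u+\varepsilon)$, so $x_{t'}\ge x_t-\varepsilon/\theta_0$. Also $\operatorname{sd}(t')\le\operatorname{sd}(t)+\varepsilon$.

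We may therefore assume that $t$ takes finitely many values $t_0<\dots<t_J$, on consecutive intervals $I_0,\dots,I_J$. Put $s_j=\inf I_j$. If $s_J=\infty$, replace $t$ by $\min\{t,t_{J-1}\}$. This preserves $x_t$ and does not increase $\operatorname{sd}(t)$. After normalizing, all the $s_j$ are finite and
$$
\mathbb E[t]=0,\qquad\operatorname{sd}(t)=1,\qquad\kappa:=\mathbb E[x_t^{1/k}]\ge(1-\delta)K .
$$
On $I_j$, the function $x_t$ equals $x_j:=\sum_{l>j}(t_l-t_{l-1})/s_l$.

**Step 6: The cancellation rule.** For the rest of this proof, set
$$
w=\frac{C^*R_n}{k+1},\qquad\gamma=\sqrt{\frac{2(1-\delta)\log(1/w)}n},\qquad \bar v=\frac1{(1-2\delta)\,n\kappa\,(w\gamma)^{1/k}} .
$$
Each agent selects an option $j_i\in\{0,\dots,J\}$, where $J$ is refusal. If $\sum_ix_{j_i}^{1/k}<(1-\delta)\kappa n$, the project is cancelled. Otherwise it is cancelled with probability
$$
\min\Big\{1,\ w\prod_i(1+\gamma t_{j_i})\Big\}.
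$$
For large $n$, every factor of the product lies in $[\frac12,2]$. Upon cancellation, nothing is collected and $V=1$.

Call an agent *truthful* if she selects the index of the interval containing her type. Let $\pi_j$ be the cancellation probability when agent $i$ selects $j$ and the others are truthful. Put $W=\prod_{l\ne i}(1+\gamma t(\theta_l))$, so that $\mathbb E[W]=1$. By Hoeffding's inequality, the first cancellation condition has exponentially small probability. Thus
$$
\pi_j=\mathbb E\min\{1,(1+\gamma t_j)wW\}+O(e^{-c'n})
$$
for some $c'>0$. A Taylor expansion gives
$$
\mathbb E\big[W\mathbf 1\{2wW>1\}\big]\le(2w)^\delta\,\mathbb E[W^{1+\delta}]\le(2w)^\delta\exp\Big(\tfrac12n\delta(1+\delta)\gamma^2+O(n\gamma^3)\Big)=O\big(w^{\delta^3}\big).
$$
On $[\frac12,2]$, the slopes of $y\mapsto\mathbb E\min\{1,ywW\}$ therefore lie between $(1-o(1))w$ and $w$. It follows that
$$
\pi_j-\pi_{j-1}\sim w\gamma\,(t_j-t_{j-1}),\qquad\pi_j\le(1+o(1))w. \tag{10}
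$$

**Step 7: Precisions and equilibrium.** The definition of $C^*$ gives
$$
n(w\gamma)^{1/k}\sim\frac{(1-\delta)^{1/(2k)}}{kKw},
$$
so $\bar v\le(1+O(\delta))kw$ for large $n$. Define $\ell_j\ge0$ by
$$
(1-\pi_j)\,\ell_j^k=(1-\bar v)\sum_{l>j}\frac{\pi_l-\pi_{l-1}}{s_l}.
$$
The cancellation rule does not involve the $\ell_j$, so this definition is not circular. We have $\ell_J=0$, and (10) gives $\ell_j\sim(w\gamma x_j)^{1/k}\to0$ for $j<J$.

If the project is not cancelled, agent $i$ contributes $\ell_{j_i}$ and the analyst publishes with variance exactly $\bar v$. This satisfies (1) for large $n$, because
$$
\Lambda\ge(1-o(1))(1-\delta)\kappa n(w\gamma)^{1/k}\ge1/\bar v .
$$

When the others are truthful, option $j$ costs type $\theta$
$$
\theta(1-\pi_j)\ell_j^k+\bar v+(1-\bar v)\pi_j .
$$
For finite $\theta$, moving from $j-1$ to $j$ changes this cost by $(1-\bar v)(\pi_j-\pi_{j-1})(1-\theta/s_j)$. If $\theta\in I_l$, the change is non-positive for $j\le l$ and non-negative for $j>l$. Type $\infty$ has finite cost only at $J$. Truthfulness is therefore an equilibrium, and
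$$
\mathbb E[V]\le\bar v+(1+o(1))w\le(1+O(\delta))\,C^*R_n .
$$
Letting $\delta\to0$ completes the proof. ∎

### C. Proof of Theorem 2

We first show that a threshold at which an agent is rarely pivotal lies far in the lower tail.

**Lemma 3.** *Fix $\varepsilon>0$. Let $X$ be a sum of at most $n$ independent Bernoulli variables, with mass function $f$. Suppose that $\Pr[X\ge j]>0$ and $f(j)\le h\Pr[X\ge j]$, where $h\le n^{-1/2-\varepsilon}$. For $n\ge n_0(\varepsilon)$ and all integers $l\ge0$,*
$$
f(j-l)\le he^{-\zeta l},\qquad\text{where }\zeta=\sqrt{\varepsilon\log n/n}.
$$

*Proof.* The support of $X$ is an interval of integers, and its generating polynomial has only real roots. Newton's inequalities [21] then give, for $1\le l\le n-1$,
$$
f(l)^2\ge(1+1/l)f(l-1)f(l+1)\ge e^{1/n}f(l-1)f(l+1).
$$
If $f(j)=0$, then $j$ lies below the support and the claim holds. Otherwise $f(j+1)>0$, because $h<1$. Put $d=\log(f(j+1)/f(j))$. Iterating the last display gives
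$$
f(j+l)\le f(j)\exp\big(dl-l(l-1)/(2n)\big).
$$
If $d\le\zeta$, then summing over $0\le l\le n$ and completing the square yields
$$
\frac1h\le\frac{\Pr[X\ge j]}{f(j)}\le e^{1/2}e^{n\zeta^2/2}\big(1+\sqrt{2\pi n}\big)=O\big(n^{1/2+\varepsilon/2}\big).
$$
This is false for large $n$. Hence $d>\zeta$, and log-concavity gives $f(j-l)\le f(j)e^{-dl}\le he^{-\zeta l}$. ∎

**Step 1: Existence.** Given the others' pledge probabilities, agent $i$ best responds with a cutoff $c_i$. It equals her expected reduction of $V$ divided by her expected $\lambda_i^k$ when pledging. Since $\eta_0>0$, it is continuous in those probabilities. Her possible pledge probabilities form the interval $[\Pr[\theta_i<c_i],\Pr[\theta_i\le c_i]]$. This correspondence has a closed graph, so Kakutani's theorem gives an equilibrium.

**Step 2: The gain from pledging.** Let $V(M)$ be the variance with $M$ pledges, and put $v_0=1/(1+n\eta_0)$. For large $n$, we have $1/n\le\eta_0\le\eta\le1/\sigma^2$, so $V(M)$ is non-increasing. Moreover,
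$$
\eta^k=R_n\sqrt{\log n/n},\qquad V(m)\le2R_n/g,\qquad R_n/v_0=O\big(n^{-1/(2k+2)}\big).
$$
Consider a type $\theta\le b$, and let $X$ be the number of other pledgers. Her gain from pledging is bounded as follows.

- If $X\le m-2$, it is at least $\eta_0v_0^2-b\eta_0^k$. This is positive, since $\eta_0v_0^2\ge1/(4n^2\eta_0)=2b\eta_0^k$.
- If $X=m-1$, it is at least $v_0-V(m)-b\eta^k\ge v_0/2-b\eta^k$.
- If $X\ge m$, it is at least $-b\eta^k$.

**Step 3: The variance.** Fix an equilibrium. If all types $\theta\le b$ of all agents pledge with probability one, Chernoff's bound gives $\mathbb E[V]\le2R_n/g+e^{-gn/8}$, as required.

Otherwise, some agent has a type $\theta\le b$ whose expected gain is non-positive. For this agent, Step 2 implies
$$
\Pr[X\ge m-1]>0,\qquad\Pr[X=m-1]\le h\Pr[X\ge m-1],\qquad h=2b\eta^k/v_0 .
$$
Lemma 3 applies with $j=m-1$ and $\varepsilon=1/(2k+3)$. It gives
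$$
\Pr[X<m]\le2h/\zeta,\qquad\Pr[X<m/2]\le(2h/\zeta)e^{-\zeta(m/2-1)}=o(R_n).
$$
We have $M\ge X$, and $V(M)\le4v_0/g$ whenever $M\ge m/2$. Therefore
$$
\mathbb E[V]\le\frac{2R_n}g+\frac{4v_0}g\cdot\frac{2h}\zeta+o(R_n)=\frac{2+16b\sqrt{2k+3}+o(1)}g\,R_n .
$$
All the estimates are uniform over the type distributions and the equilibria. ∎

### D. Proof of Theorem 3

**Step 1: Consequences of Assumption L.** Fix $r$ with $\max\{\rho,\frac12\}<r<\rho^*$. For all small $p$, $Q(p/2)\le2^rQ(p)$. Away from zero, $Q$ lies between two positive constants. Iterating gives a constant $C\ge1$ such that
$$
Q(q)\le C(p/q)^rQ(p)\qquad\text{for }0<q\le p\le1. \tag{11}
$$
Since $Q$ is monotone, the convergence in Assumption L is uniform for $\xi$ in compact subsets of $(0,\infty)$.

By (11), $Q(p)=O(p^{-r})$. Taking $p=n^{-2k/(k+r)}$ and using (3), we find
$$
\theta_0^{1/k}/n\le U_n=O\big(n^{-(k-r)/(k+r)}\big)=o(n^{-\beta}).
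$$
In particular $U_n\to0$, and the upper bound on $v_n^*$ follows from Theorem 4(i), which is proved independently below.

For the lower bound, suppose that $v_n^*<cU_n$ along a subsequence, and take equilibria with $v=cU_n$. Then $L\to\infty$ and $L=O(\log n)$. Put $q=v/n$ and $Y=1/Q(q)$. By (3), $\beta(1-r)>r-\frac12$, so
$$
\omega/q^r=v^{1-r}n^{r-1/2}\sqrt L\to0 .
$$
By (11), $q^r=O(Y)$, and
$$
1/Q(p)\le CY\big(1+(p/q)^r\big)\qquad\text{for all }p\in[0,1]. \tag{12}
$$

**Step 2: Small penalties contribute little.** Fix $\varepsilon\in(0,\frac12)$, $Z=1/\varepsilon$ and $\delta\in(0,1)$. Lemma 1 and (4) give
$$
\mathbb E[x]\le\frac{\mathbb E(v+\omega-T)_+}{\theta_0}+\int_{v+\omega}^\delta\frac{du}{Q(\mu(u))}+\int_\delta^1\frac{du}{Q(\mu(u))}. \tag{13}
$$
By Lemma 2, the first term is at most $2\omega/\theta_0=o(Y)$. By (12) and (7), the second is at most $(C'\delta^{1-r}+o(1))Y$, with $C'$ independent of $\delta$.

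**Step 3: Large penalties rarely coincide.** Let $B$ be the number of agents with $T(\theta_i)\ge\delta$. By (6), $\mathbb E[B]\le3v/\delta$. By independence, $\mathbb E(B-1)_+\le\mathbb E\binom B2=O(v^2)$. Since $VB\le ZvB+V_2+(B-1)_+$,
$$
n\int_\delta^1\mu(u)\,du\le n\,\mathbb E\big[T\,\mathbf 1\{T\ge\delta\}\big]=\mathbb E[VB]\le zv+O(v^2).
$$
Thus $\xi(u):=\mu(u)/q$ satisfies $\int_\delta^1\xi\le z+o(1)$. By (6), it also satisfies $0\le\xi\le3/\delta$ on $[\delta,1]$.

Put $p=(z+\varepsilon)q$. Monotonicity of $Q$, uniform convergence and Hölder's inequality give
$$
\int_\delta^1\frac{du}{Q(\mu(u))}\le(1+o(1))\,Y\int_\delta^1(\xi(u)+\varepsilon)^\rho\,du\le(1+o(1))\,Y(z+\varepsilon)^\rho=\frac{1+o(1)}{Q(p)} .
$$

**Step 4: The lower bound.** We have $1/Q(p)\ge(1-o(1))\varepsilon^\rho Y$. Choosing $\delta$ small in terms of $\varepsilon$, we obtain from (13) that $\mathbb E[x]\le(1+\varepsilon)/Q(p)$ for large $n$. Then (5) and Jensen's inequality yield
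$$
Q(p)^{1/k}/n\le(1+O(\varepsilon))(1-z)v .
$$
Adding $np=(z+\varepsilon)v$ gives $U_n\le(1+O(\varepsilon))v$. Since $\varepsilon$ is arbitrary, $c\ge1$. ∎

### E. Proof of Theorem 4

Choose $p_n$ attaining $U_n$ up to a factor $1+o(1)$. Put $s=Q(p_n)$ and $\varepsilon=s^{1/k}/n$. The hypotheses give $p_n\to0$, $s\to\infty$ and $\varepsilon\to0$. Set $\eta^k=(1-4\varepsilon)/s$, which is feasible for large $n$. If everybody pledges, the variance is
$$
V(n)\le\varepsilon(1-4\varepsilon)^{-1/k}\le2\varepsilon .
$$
Since $\Pr[\theta>s]\le p_n$, any strategy profile in which all types $\theta\le s$ pledge satisfies
$$
\mathbb E[V]\le V(n)+np_n\le(1+o(1))U_n .
$$

(i) If $\eta_0=0$, a pledge matters only when all the others pledge. It is therefore weakly dominant to pledge exactly when $\theta\eta^k\le1-V(n)$. This includes all $\theta\le s$.

(ii) Choose $\eta_0\in(0,\eta]$ with $n\eta_0\le\varepsilon$ and $s\eta_0^{k-1}<1/4$. Consider a type $\theta\le s$. If all the others pledge, her pledge reduces $V$ by at least $1-3\varepsilon$ and costs at most $1-4\varepsilon$. Otherwise it reduces $V$ by at least $\eta_0/4$ and costs at most $s\eta_0^k<\eta_0/4$. Pledging is thus strictly dominant for her. Existence follows as in Step 1 of Appendix C. ∎

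### F. Proof of Corollary 1

For a power-law tail, $Q(p)\sim(A/p)^{1/\alpha}$. If $\alpha\le\alpha^*$, Theorem 1 applies. If $k\alpha>1$, near-minimizers in $U_n$ tend to zero, so $U_n$ is asymptotic to the minimum of $(A/p)^{1/(k\alpha)}/n+np$. At the minimum, the first term is $k\alpha$ times the second, which gives the displayed expression. For $\alpha>\alpha^*$, Theorem 3 identifies it with $v_n^*$ asymptotically.

For the exponential tail, $Q(p)\sim\log(1/p)$. Taking $p=n^{-2}$ gives $U_n\le(1+o(1))(2\log n)^{1/k}/n$. Any better $p$ is $O(n^{-2}\log n)$, and so has $Q(p)\ge(2-o(1))\log n$. Theorem 3 concludes the proof. ∎

### G. Proof of Theorem 5

**Step 1: The lower bounds.** In both cases, $Q(p)\ge ap^{-\rho}$ for some $a>0$, with $\rho=1$ in (i) and $\rho=1/\alpha$ in (ii).

Fix an equilibrium in dominant strategies with expected variance $v$. It remains an equilibrium when $G$ is replaced by $G_\tau=(1-\tau)G+\tau\delta_{\theta_0}$, where $\tau\in[0,1]$ and $\delta_{\theta_0}$ is the point mass at $\theta_0$. Let $x^\tau$, $T^\tau$ and $v(\tau)$ be the quantities of Appendix A under $G_\tau$. The function $v(\tau)$ is a polynomial, with
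$$
v'(\tau)=-n\int\big(T^\tau(\theta)-T^\tau(\theta_0)\big)\,dG(\theta)\le0 .
$$
Since $v(0)=v$ and $v(1)\ge0$, some $\tau$ satisfies $-v'(\tau)\le v$. For this $\tau$, let $\bar\mu(u)=G(\{T^\tau\ge u\})$. Then
$$
\int_{T^\tau(\theta_0)}^1\bar\mu(u)\,du\le v/n .
$$
Lemma 1, inequality (4) for the original law $G$, and Hölder's inequality give
$$
x^\tau(\theta_0)\le\frac1a\int_{T^\tau(\theta_0)}^1\bar\mu(u)^\rho\,du\le\frac1a\,(v/n)^\rho .
$$
Apply (5) under $G_\tau$ and let $Z\to\infty$. As $x^\tau\le x^\tau(\theta_0)$ and $v(\tau)\le v$,
$$
1\le v+a^{-1/k}\,nv\,(v/n)^{\rho/k}.
$$
Hence $v\ge\frac12$ or $v^{k+\rho}\ge a2^{-k}n^{-(k-\rho)}$. This proves both lower bounds.

**Step 2: The upper bounds.** For (ii), use Theorem 4(i) and the computation of $U_n$ in Appendix F.

For (i), let $\nu=(k-1)/(k+1)$. Fix a finite $b$ with $\Pr[\theta\le b]>0$, and a large integer $m_0$. The agents pledge or refuse. With $M$ pledges, the published variance is
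$$
V(M)=\min\{1,(m_0/M)^\nu\},\qquad V(0)=1,
$$
and each pledger contributes the precision $\lambda(M)$ defined by $b\lambda(M)^k=V(M-1)-V(M)$. A pledge that brings the total to $M$ changes the agent's cost by $(\theta-b)\lambda(M)^k$. It is therefore weakly dominant to pledge exactly when $\theta\le b$.

For $M\le m_0$, we have $V=1$ and nothing is collected. For $M>m_0$, the mean value theorem gives
$$
\nu V(M)/M\le b\lambda(M)^k\le\nu/m_0 .
$$
If $m_0$ is large enough, then $\lambda(M)\le1/\sigma^2$ and
$$
\big(M\lambda(M)V(M)\big)^k\ge\nu m_0^{k-1}/b\ge1,
$$
so (1) holds. Finally, $M\ge n\Pr[\theta\le b]/2$ except with exponentially small probability. Hence $\mathbb E[V]=O(n^{-\nu})$. ∎
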